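# ON THE RECONSTRUCTION OF SERIALLY DEPENDENT FUNCTIONAL DATA FROM ARBITRARILY SHORT FRAGMENTS

Claude

*Autonomous unpublished manuscript*

Short fragments of independent curves reveal the covariance function only near the diagonal. We show that this obstacle disappears when the curves form a time series with nondegenerate autoregressive dynamics. The covariance and the optimal reconstruction are then estimable on the total domain, from arbitrarily short fragments and even from one noisy point per curve. Neither finite rank nor analyticity is needed. We determine the minimax rates up to constants, jointly in the number $T$ of curves, the number of points per curve and the strength $r$ of the dependence. The effective sample size is $Tr^4$, and a sharp threshold separates the parametric rate from slower ones.

*AMS 2000 subject classifications:* 62M20, 62M10, 62G05, 62C20

*Keywords and phrases:* functional fragments, functional time series, covariance completion, minimax rate

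## 1. Introduction

Let $(X_t)_t$ be a centered stationary series of random curves on $[0,1]$, and suppose that $X_t$ is seen only on a short interval $I_t$. Liebl and Kneip (LK hereafter; see also Kneip and Liebl, 2020) meet this situation with daily electricity price curves. They derive the best linear reconstruction of the missing part in terms of the covariance $\gamma_0(u,v)=\mathbb E X_t(u)X_t(v)$. They also name the obstacle: if no fragment contains both $u$ and $v$, the product $X_t(u)X_t(v)$ is never seen. Their optimal predictor is therefore available on part of the domain only. Beyond that part they iterate it, without a guarantee of optimality.

Their time series setup contains a way out. Today's fragment and tomorrow's need not lie in the same place, so the lagged covariances
$$\gamma_h(u,v)=\mathbb E X_{t+h}(u)X_t(v),\qquad h\ge1,$$
are estimable on the *whole* square. For a scalar autoregression, $\gamma_0=\gamma_1^2/\gamma_2$. For curves, this formula inverts an estimated compact operator, and it is not obvious that anything useful survives.

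Our main result determines exactly what survives. Let the eigenvalues of the covariance decay like $k^{-2\alpha}$, and let the unknown dynamics carry a fraction of about $rk^{-\beta}$ of the $k$th frequency to the next period. Suppose that $T$ curves are measured at $n$ points each, and put $N=Tr^4$. The minimax integrated squared error for $\gamma_0$ on $[0,1]^2$ is of order
$$R=\min\Big\{1,\;R_\infty+(Nn^2)^{-\frac{4\alpha-1}{4\alpha+4\beta+1}}\Big\},\qquad
R_\infty=\begin{cases}N^{-1},&\beta<\alpha-\frac12,\\ N^{-1}\log^2(e+N),&\beta=\alpha-\frac12,\\ N^{-\frac{4\alpha-1}{4\beta+1}},&\beta>\alpha-\frac12.\end{cases}\tag{1}$$
The same $R$ is the minimax excess risk for reconstructing a whole curve from finitely many noisy points of a fragment. The fragment length enters only the constants. In particular, for $\beta<\alpha-\frac12$ and fixed $r$, densely observed fragments give the same rate $1/T$ as complete curves.

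Earlier solutions restrict the shape of $\gamma_0$. Descary and Panaretos (2019) assume finite rank and analyticity. Delaigle et al. (2021) assume linear predictability, Lin, Wang and Zhong (2021) use identifiable families such as the analytic one, and Lin and Wang (2022) use a parametric correlation. Delaigle and Hall (2016) impose a Markov property along the curve. Waghmare and Panaretos (2022) explain why such restrictions appear. A covariance known on finitely many overlapping diagonal squares has a unique completion only if the curve is a deterministic linear function of one of its fragments. Otherwise they select a canonical completion, which need not be the true covariance. Here the far off-diagonal part of $\gamma_0$ is a free infinite-dimensional parameter, and we recover its true value.

Section 2 treats identification. Sections 3 and 4 define the estimator and the reconstructions, Section 5 states the minimax theorems, and Section 6 concludes. The model class is specified in Appendix A, and Appendix B contains all proofs.

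## 2. Identification from serially dependent fragments

Let $H=L^2[0,1]$. We write $\|\cdot\|$ for its norm and for operator norms, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $(f\otimes g)x=\langle g,x\rangle f$. The series $(X_t)_{t\in\mathbb Z}$ is centered and strictly stationary, with continuous paths and continuous $\gamma_0$. The operator with kernel $\gamma_h$ is $\Gamma_h$, and $\Gamma_{-h}=\Gamma_h^*$.

Let $e_1=1$ and $e_k(u)=\sqrt2\cos(\pi(k-1)u)$ for $k\ge2$. Define $\Lambda e_k=ke_k$ and the Sobolev norms $|f|_s=\|\Lambda^sf\|$. Products with powers of $\Lambda$ are understood through their matrices in this basis. The projection onto the span of $e_1,\dots,e_K$ is $\Pi_K$.

The intervals $I_1,\dots,I_T$ are fixed, or are independent of the curves and errors and conditioned upon. Fix an order $p\ge1$.

**RS** (i) There are finitely many relatively open intervals $J_a$ covering $[0,1]$, and $\pi_0>0$, such that for all $a,b$ and $1\le h\le2p$ the set
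$$\mathcal T^h_{ab}=\{1\le t\le T-h:\ J_a\subset I_{t+h},\ J_b\subset I_t\}$$
has at least $\pi_0T$ elements.

(ii) There are disjoint nonempty open intervals $V,V'\subset(0,1)$ such that no $I_t$ meets both.

*Remarks on Assumption RS.* Upper bounds use only (i), and lower bounds only (ii). Suppose that the intervals are i.i.d. and that every point lies in the relative interior of $I_t$ with positive probability. Then (i) holds almost surely for large $T$, by compactness and the law of large numbers. Part (ii) holds whenever all lengths are at most some $\delta<1$.

For $\beta\ge0$, arrange the lagged covariances into a column, a row and a square array:
$$\mathbf C=(\Lambda^\beta\Gamma_i)_{i\le p},\qquad \mathbf D=(\Gamma_j\Lambda^\beta)_{j\le p},\qquad \mathbf G=(\Lambda^\beta\Gamma_{i+j}\Lambda^\beta)_{i,j\le p}.$$
They map $H\to H^p$, $H^p\to H$ and $H^p\to H^p$, respectively. None of them involves lag zero.

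**Definition 2.1.** The series is *$(p,\beta,r)$-persistent* if $\mathbf C,\mathbf D,\mathbf G$ are Hilbert–Schmidt and there are operators $A,B:H^p\to H$ of norm at most $1/r$ with
$$\Gamma_0=A\mathbf C,\qquad \mathbf D=A\mathbf G,\qquad \mathbf C=\mathbf GB^*.\tag{2}$$

These are Yule–Walker equations solved for the shortest lag. Indeed, (2) follows if $\Gamma_h=\sum_iA_i\Lambda^\beta\Gamma_{h+i}$ for $0\le h\le p$, and the time-reversed series satisfies the same equations with operators $B_i$. Three examples follow.

* Consider a functional autoregression of order one (Bosq, 2000) with forward and backward operators $\rho$ and $\tilde\rho$, so that $\Gamma_h=\rho^h\Gamma_0$ and $\Gamma_h^*=\tilde\rho^h\Gamma_0$. It is persistent if $\Lambda^\beta\rho$ and $\Lambda^\beta\tilde\rho$ are bounded, and bounded below by $r$. Take $A,B$ to be left inverses.
* An ARMA$(p,q)$ series with scalar coefficients, nonzero $p$th autoregressive coefficient and $q<p$ is persistent with $\beta=0$, for every innovation covariance.
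* So is a finite factor model whose scores follow a nondegenerate VAR$(p)$ with invertible last coefficient matrix.

### 2.1. Theoretical properties

Given Hilbert–Schmidt approximations $\hat{\mathbf C},\hat{\mathbf D},\hat{\mathbf G}$, let
$$\hat A\in\arg\min\{\|A'\hat{\mathbf G}-\hat{\mathbf D}\|_2:\ \|A'\|\le1/r\}.\tag{3}$$
A minimizer exists because the ball is compact in the weak operator topology. Recovering $A$ is an ill-posed problem. The next theorem shows that recovering $\Gamma_0$ from these arrays is Lipschitz stable.

**Theorem 2.1 (Stability).** *Let $\mathbf C,\mathbf D,\mathbf G$ be Hilbert–Schmidt. For all $A,B$ of norm at most $1/r$,*
$$\|\hat A\hat{\mathbf C}-\Gamma_0\|_2\le\frac1r\|\hat{\mathbf C}-\mathbf C\|_2+\frac2r\|\hat{\mathbf D}-\mathbf D\|_2+\frac2{r^2}\|\hat{\mathbf G}-\mathbf G\|_2+d,$$
*where*
$$d=\|A\mathbf C-\Gamma_0\|_2+\frac2r\big(\|A\mathbf G-\mathbf D\|_2+\|\mathbf GB^*-\mathbf C\|_2\big).$$
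*For persistent series one can take $d=0$. Within that class, $\Gamma_1,\dots,\Gamma_{2p}$ therefore determine $\Gamma_0$.*

The term $d$ covers misspecification. Suppose, for instance, that independent white noise curves with covariance $\Gamma^W$ are added to a persistent series. Then
$$d=\|\Gamma^W\|_2\le\operatorname{tr}\Gamma^W=\int\gamma_0(u,u)\,du-\operatorname{tr}(A\mathbf C).$$
The right side is identified once two points per curve are measured, so this departure from the model can be detected.

For first-order autoregressions, identification needs no quantitative condition and extends beyond second moments. Consider $X_t=\rho X_{t-1}+\zeta_t$, where $\rho$ is bounded and the centered i.i.d. innovations $\zeta_t$ are independent of the past.

**Theorem 2.2 (Identification of the law).** *Suppose that $\rho$, $\rho^*$ and $\Gamma_0$ are injective. Let $(X_t')$ be any other stationary first-order autoregression, with no injectivity assumed.*

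*(a) If $\Gamma_1'=\Gamma_1$ and $\Gamma_2'=\Gamma_2$, then $\rho'=\rho$ and $\Gamma_0'=\Gamma_0$.*

*(b) Let $\sup_u|X_0(u)|$ and $\sup_u|X_0'(u)|$ have finite exponential moments of some positive order. If the series share all moments $\mathbb E\prod_jX_{t_j}(u_j)$ at distinct times $t_j$, then they have the same law.*

Under the i.i.d. design described above, one noisy point per curve identifies the moments in (b). It thus also identifies the best *nonlinear* reconstruction, which is the conditional expectation given a fragment.

### 2.2. Relation to other uses of lagged covariances

Lagged covariances are a classical tool for removing white noise. See Pagano (1974) for scalar series and Bathia, Yao and Ziegelmann (2010) for complete curves. The closest idea is due to Nonnenmacher, Turaga and Macke (2017), who use lagged covariances to infer correlations between neurons that were never recorded together. They give algebraic conditions and numerical evidence for latent states of finite dimension.

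Dalle and de Castro (2021) obtain minimax results for partially observed vector autoregressions, and Rubín and Panaretos (2020) treat sparse functional time series. In both designs, all pairs of locations can be observed simultaneously. Bastian and Kutta (2026) study the mean of dependent, partially observed curves.

Theorem 2.1 uses a dual solution, here $B$, to stabilize a functional of an ill-posed solution. This device is known from instrumental regression (Severini and Tripathi, 2012; Bennett et al., 2022). Our contribution is the solution of the fragment problem in infinite dimension, with matching upper and lower bounds.

## 3. Estimation

As in LK, the data are
$$Y_{it}=X_t(U_{it})+\varepsilon_{it},\qquad i\le n,\quad t\le T,$$
where $U_{it}$ has density $f_t$ on $I_t$ and the errors have variance $\sigma^2$. We allow $n=1$. The value $n=\infty$ means that $X_t$ is observed exactly on $I_t$.

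Choose a smooth partition of unity $(\chi_a)$ subordinate to $(J_a)$, with each $\chi_a$ constant near $0$ and near $1$. Whenever $J_a\subset I_t$, compute the local scores
$$\xi_t^{ak}=\frac1n\sum_{i=1}^nY_{it}\frac{(\chi_ae_k)(U_{it})}{f_t(U_{it})}.\tag{4}$$
For $n=\infty$, put $\xi_t^{ak}=\langle X_t,\chi_ae_k\rangle$. Set
$$K=\Big\lceil\min\big\{N^{\frac1{4\beta+1}},\ (Nn^2)^{\frac1{4\alpha+4\beta+1}}\big\}\Big\rceil\tag{5}$$
and, for $1\le h\le2p$,
$$\hat\Gamma_h=\sum_{j,k\le K}\hat\theta^h_{jk}\,e_j\otimes e_k,\qquad \hat\theta^h_{jk}=\sum_{a,b}\frac1{|\mathcal T^h_{ab}|}\sum_{t\in\mathcal T^h_{ab}}\xi^{aj}_{t+h}\xi_t^{bk}.$$

Form $\hat{\mathbf C},\hat{\mathbf D},\hat{\mathbf G}$ from these operators and solve (3). Compressing $A'$ by $\Pi_K$ increases neither its norm nor the objective. So (3) is a convex program over $K\times pK$ matrices.

The estimator $\hat\Gamma_0$ is the Hilbert–Schmidt projection of $\hat A\hat{\mathbf C}$ onto the closed convex set
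$$\Big\{\Gamma=\Gamma^*\ge0:\ \operatorname{tr}\Gamma\le L\textstyle\sum_kk^{-2\alpha}\Big\},\tag{6}$$
where $L$ is the constant of Appendix A.

We also need the variance function $\nu(u)=\gamma_0(u,u)+\sigma^2$. To obtain $\hat\nu_k$, replace $Y_{it}$ by $Y_{it}^2$ in (4), average over $\{t:J_a\subset I_t\}$, and sum over $a$. For $n=\infty$, use $\langle X_t^2+\sigma^2,\chi_ae_k\rangle$ as the local score. Put $\hat\nu=\sum_{k\le K}\hat\nu_ke_k$.

## 4. Reconstruction algorithm

Since $\hat\gamma_0$ lives on the whole square, one run suffices. We evaluate reconstructions on an independent copy $(X_t^\circ)$ of the series, with target $X_0^\circ$.

**Noisy points.** We are given $Y_i=X^\circ_{t_i}(U_i)+\varepsilon_i$ for $i\le m$. The times $|t_i|\le p$ are fixed, and the $U_i$ are independent and uniform on intervals $O_i$. The problem of LK has all $t_i=0$. Other values let neighboring days contribute.

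Put $c_i(u)=\gamma_{-t_i}(u,U_i)$, $\Sigma_{ii}=\nu(U_i)$, and $\Sigma_{ij}=\gamma_{t_i-t_j}(U_i,U_j)$ for $i\ne j$. The best linear reconstruction (cf. Yao, Müller and Wang, 2005) and its estimate are
$$\tilde X(u)=c(u)^\top\Sigma^{-1}Y,\qquad \hat X(u)=\hat c(u)^\top\hat\Sigma^{-1}Y,\qquad u\in[0,1].$$
Here $\hat c$ and $\hat\Sigma$ are the plug-in versions, with eigenvalues of $\hat\Sigma$ below $\sigma^2$ raised to $\sigma^2$. By orthogonality, $\mathbb E\|\hat X-\tilde X\|^2$ is the excess reconstruction risk.

**An exact fragment.** We are given $PX_0^\circ$, where $P$ is multiplication by the indicator of an interval $O$. Following Kraus (2015), we apply the ridge operator
$$\hat S_\lambda=\hat\Gamma_0P(P\hat\Gamma_0P+\lambda)^{-1}.$$
The benchmark is LK's optimal error $s_O^2(u)$. This is the squared distance from $X_0(u)$ to the closed linear span of $\{X_0(v):v\in O\}$, computed from the true covariance on all of $[0,1]^2$.

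## 5. Minimax results

Let $\alpha>\frac12$, $\beta\ge0$ and $0<r\le1$. Let $\mathcal P$ be the class of series satisfying A2–A4 in Appendix A, sampled according to A1. Constants in $\lesssim$ and $\gtrsim$ may depend on $\alpha,\beta,p,L,\sigma,\pi_0,m$ and the fixed intervals $J_a,V,V',O_i$. They never depend on $T$, $n$ or $r$. Recall $R$ from (1).

**Theorem 5.1 (Covariance on the total domain).**

*(a) Under RS(i),*
$$\sup_{\mathcal P}\mathbb E\|\hat\Gamma_0-\Gamma_0\|_2^2\lesssim R.$$

*(b) Under RS(ii), for $r\le1/16$ and $L\ge L_0(\alpha,\beta,p)$,*
$$\inf_{\check\gamma}\sup_{\mathcal P}\mathbb E\iint_{V'\times V}(\check\gamma-\gamma_0)^2\gtrsim R,$$
*where the infimum is over all estimators. The bound already holds for Gaussian first-order autoregressions in $\mathcal P$, even if $\gamma_1$ is known everywhere and $\gamma_0$ is known on every $I_t^2$.*

*Remarks on Theorem 5.1.* Uniformly consistent estimation is possible if and only if $Tr^4\to\infty$. When $T^{-1/2}\ll r\ll T^{-1/4}$, the serial dependence in the lower bound is easy to detect but too weak to help. The impossibility described by LK corresponds to the limit $r=0$.

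For exact fragments, the rate is $1/N$ if and only if $\beta<\alpha-\frac12$. For $\beta=0$ and fixed $r$,
$$R\asymp T^{-1}+(Tn^2)^{-\frac{4\alpha-1}{4\alpha+1}}.$$
The second term is the usual rate for smoothing $Tn^2$ observations of a surface of smoothness $2\alpha-\frac12$. It is attained although no within-curve pair falls in $V'\times V$.

A simple member of the class is $X_t=\varphi X_{t-1}+\zeta_t$ with Brownian innovations and $0<|\varphi|\le\frac12$. Here $\alpha=1$, $\beta=0$ and $r=|\varphi|$. These curves have infinite rank and are nowhere differentiable.

**Theorem 5.2 (Optimal reconstruction on the total domain).**

*(a) Under RS(i), $\sup_{\mathcal P}\mathbb E\|\hat X-\tilde X\|^2\lesssim R$.*

*(b) Let all $t_i=0$ and all $O_i=O$, where $V\subset O$ and $O\cap V'=\emptyset$. Under the conditions of Theorem 5.1(b),*
$$\inf_{\check X}\sup_{\mathcal P}\mathbb E\|\check X-\tilde X\|^2\gtrsim R.$$
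*The infimum is over all reconstructions, linear or not, based on the sample and on $(U_i,Y_i)_{i\le m}$.*

*(c) Under RS(i), for every series in $\mathcal P$, every interval $O$ and $0<\lambda\le1$,*
$$\mathbb E\|X_0^\circ-\hat S_\lambda PX_0^\circ\|^2\le\int_0^1s_O^2(u)\,du+g_O(\lambda)+\mathcal O(R/\lambda^2).$$
*Here $g_O$ depends only on $\gamma_0$ and $O$, and $g_O(\lambda)\to0$ as $\lambda\to0$.*

*Remarks on Theorem 5.2.* With $\lambda=R^{1/3}$, part (c) shows that LK's optimal error is attained asymptotically over the whole domain. Kraus and Stefanucci (2020) proved the asymptotic optimality of ridge reconstruction when the covariance can be estimated directly. Part (c) gives it for arbitrarily short training fragments.

## 6. Conclusion

Serial dependence can supply the information that short fragments lack. Under persistent dynamics, the covariance and the optimal reconstruction can be learned everywhere, and (1) is the exact price.

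We have taken the mean, the design densities and the noise variance as known, and the tuning uses the parameters of the class. We do not claim adaptation to these parameters, or sharpness of the bound in Theorem 5.2(c). Whether a given series of price curves is sufficiently persistent remains an empirical question.

## APPENDIX A: LIST OF ASSUMPTIONS

**A1** (Sampling) The $U_{it}$ and $\varepsilon_{it}$ are mutually independent and independent of the curves. The known densities satisfy $1/L\le f_t\le L$ on $I_t$. The errors are $N(0,\sigma^2)$ with known $\sigma>0$. The upper bounds use only their first four moments.

**A2** (Dynamics) The series is $(p,\beta,r)$-persistent.

**A3** (Smoothness) We have $\Gamma_0\le L\Lambda^{-2\alpha}$. For every $k\ge1$ and every $M\in\{\mathbf C/r,\mathbf D/r,\mathbf G/r^2\}$, with $\Pi_k$ acting blockwise,
$$\|M-\Pi_kM\Pi_k\|_2^2\le Lk^{1-4\alpha},\qquad \|\nu-\Pi_k\nu\|^2\le Lk^{1-4\alpha}.$$

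**A4** (Weak dependence) For $f,g\in H$ and $0\le h\le2p$, the products $Z_t=\langle X_{t+h},f\rangle\langle X_t,g\rangle$ satisfy
$$\sum_{l\in\mathbb Z}|\operatorname{Cov}(Z_0,Z_l)|\le L\langle\Gamma_0f,f\rangle\langle\Gamma_0g,g\rangle.$$

The tail order in A3 is that of $\Lambda^{-2\alpha}$ itself. The condition on $\nu$ is needed only for Theorem 5.2(a).

## APPENDIX B: PROOFS

**Proof of Theorem 2.1.** Put $\epsilon=r^{-1}\|\hat{\mathbf G}-\mathbf G\|_2+\|\hat{\mathbf D}-\mathbf D\|_2$. Since $A$ is feasible in (3),
$$\|\hat A\mathbf G-\mathbf D\|_2\le\|\hat A\hat{\mathbf G}-\hat{\mathbf D}\|_2+\epsilon\le\|A\hat{\mathbf G}-\hat{\mathbf D}\|_2+\epsilon\le\|A\mathbf G-\mathbf D\|_2+2\epsilon.$$
Hence $\|(\hat A-A)\mathbf G\|_2\le2\|A\mathbf G-\mathbf D\|_2+2\epsilon$. Now take norms in
$$\hat A\hat{\mathbf C}-\Gamma_0=\hat A(\hat{\mathbf C}-\mathbf C)+(\hat A-A)(\mathbf C-\mathbf GB^*)+(\hat A-A)\mathbf GB^*+(A\mathbf C-\Gamma_0).$$
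Using the exact arrays as input gives the identification statement. □

**Proof of Theorem 2.2.** (a) The operator $\Gamma_1=\rho\Gamma_0$ has dense range, because $\Gamma_0\rho^*$ is injective. Thus $\rho'\Gamma_1=\Gamma_2=\rho\Gamma_1$ gives $\rho'=\rho$. Then $\rho\Gamma_0'=\Gamma_1=\rho\Gamma_0$ gives $\Gamma_0'=\Gamma_0$.

(b) By (a), $\rho'=\rho$. The vector $(X_j-\rho^jX_0)_{0\le j\le k}$ is independent of $X_0$, and its first component is zero. Additivity of cumulants therefore gives
$$\operatorname{cum}\big(\langle X_0,f_0\rangle,\dots,\langle X_k,f_k\rangle\big)=\operatorname{cum}\big(\langle X_0,f_0\rangle,\langle X_0,\rho^*f_1\rangle,\dots,\langle X_0,\rho^{*k}f_k\rangle\big).$$
The left side involves only moments at distinct times, so it is common to both series. Each $\rho^{*j}$ has dense range, and cumulants are continuous multilinear forms. Hence $X_0$ and $X_0'$ have the same cumulants. By additivity in $X_1=\rho X_0+\zeta_1$, so do $\zeta_1$ and $\zeta_1'$.

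The exponential moments make the law of every linear functional moment-determinate. The stationary laws and innovation laws thus agree, and with them the laws of the series. □

For the remaining proofs, put
$$w_k=k^{2\beta}(k^{-2\alpha}+1/n),\qquad W_K=\sum_{k\le K}w_k.$$

**Lemma B.1.** *Under RS(i), uniformly over $\mathcal P$,*
$$\begin{aligned}
\mathbb E\|\hat{\mathbf C}-\mathbf C\|_2^2+\mathbb E\|\hat{\mathbf D}-\mathbf D\|_2^2&\lesssim r^2K^{1-4\alpha}+W_K^2/T,\\
\mathbb E\|\hat{\mathbf G}-\mathbf G\|_2^2&\lesssim r^4K^{1-4\alpha}+W_K^2/T,\\
\mathbb E\|\hat\nu-\nu\|^2&\lesssim K^{1-4\alpha}+W_K^2/T.
\end{aligned}$$

**Proof.** Let $f$ be a normalized indicator of an interval shrinking to $u$. By A3, $\langle\Gamma_0f,f\rangle\le2L\sum_kk^{-2\alpha}$. Apply A4 with $h=0$ and $g=f$, and then Fatou's lemma. Uniformly in $u$ and in nonempty finite sets $\mathcal T$ of times, this gives
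$$\mathbb EX_0(u)^4\lesssim1,\qquad \operatorname{Var}\Big(|\mathcal T|^{-1}\sum_{t\in\mathcal T}X_t(u)^2\Big)\lesssim|\mathcal T|^{-1}.\tag{7}$$
In particular, $\mathbb E\|X_0\|^4\lesssim1$.

The norm $|\cdot|_s$ is equivalent to the Sobolev norm of the even 2-periodic extension, and the extension of $\chi_a$ is smooth. So multiplication by $\chi_a$ is bounded in $|\cdot|_{-\alpha}$. For $x_t^{ak}=\langle X_t,\chi_ae_k\rangle$, A3 and A4 then give
$$\mathbb E(x_t^{ak})^2\lesssim k^{-2\alpha},\qquad \mathbb E(x_t^{ak})^4\lesssim k^{-4\alpha}.$$
Write $\xi_t^{ak}=x_t^{ak}+\eta_t^{ak}$. Given the curves, the $\eta$'s are centered and independent across $t$, with conditional variance at most $2L(\|X_t\|^2+\sigma^2)/n$. Since $h\ge1$ and $\sum_a\chi_a=1$, it follows that $\mathbb E\hat\theta_{jk}^h=\langle e_j,\Gamma_he_k\rangle$.

Expand $\xi_{t+h}^{aj}\xi_t^{bk}$ into four terms and average each over $\mathcal T_{ab}^h$. By A4, the average of the $xx$ terms has variance $\lesssim(jk)^{-2\alpha}/T$. Each of the other three sequences is centered and uncorrelated across $t$. For the $\eta\eta$ terms, this holds because the earliest time index in a product of two distinct terms occurs only once. By Cauchy–Schwarz, the second moments of these three kinds of terms are $\lesssim j^{-2\alpha}/n$, $k^{-2\alpha}/n$ and $n^{-2}$. Thus
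$$(jk)^{2\beta}\operatorname{Var}\hat\theta_{jk}^h\lesssim w_jw_k/T.$$
Summing over $j,k\le K$ and adding the truncation errors from A3 proves the first two bounds.

The coefficients $\hat\nu_k$ are also unbiased. By (7), their conditional variances given the curves have total expectation $\lesssim K/(Tn)$. By Bessel's inequality and (7), their conditional means have total variance $\lesssim1/T$. Since $1+K/n\le W_K\le W_K^2$, A3 gives the third bound. □

**Proof of Theorem 5.1, part (a).** The set (6) is bounded and contains $\Gamma_0$. This settles the case $N<1$, where $R=1$.

For $N\ge1$, projection onto (6) does not increase the error. Theorem 2.1 and Lemma B.1 give
$$\mathbb E\|\hat\Gamma_0-\Gamma_0\|_2^2\lesssim K^{1-4\alpha}+\frac{W_K^2}N\lesssim K^{1-4\alpha}+\frac1N\Big(\sum_{k\le K}k^{2\beta-2\alpha}\Big)^2+\frac{K^{4\beta+2}}{Nn^2}.\tag{8}$$
Let $K_1,K_2$ be the two quantities in the minimum in (5), so that $K_1\wedge K_2\le K\le2(K_1\wedge K_2)$. The first term on the right of (8) is at most $K_1^{1-4\alpha}+K_2^{1-4\alpha}$, and $K_1^{1-4\alpha}\le R_\infty$ in all three cases of (1). The second term is $\lesssim R_\infty$ because $K\le2K_1$. The third is $\lesssim K_2^{1-4\alpha}$ because $K\le2K_2$. Hence (8) is $\lesssim R$. □

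**Proof of Theorem 5.1, part (b).** We perturb $\gamma_0$ where it cannot be seen, and adjust the dynamics so that $\gamma_1$ stays fixed. The perturbation then first appears at lag two, damped twice by the dynamics.

*Step 1: Perturbations.* Let $s_0=2\alpha+\beta$. Take a compactly supported orthonormal wavelet whose regularity and number of vanishing moments exceed $s_0$. Let $\psi_1,\psi_2,\dots$ be its dyadic dilates and translates supported in a fixed compact subinterval of $V$, ordered by scale. The $j$th has scale of order $1/j$. The wavelet characterization of Sobolev spaces (Daubechies, 1992, Ch. 9) gives
$$\Big|\sum_ja_j\psi_j\Big|_s^2\lesssim\sum_jj^{2s}a_j^2,\qquad|s|\le s_0.\tag{9}$$
Construct $\psi_k'$ in $V'$ in the same way.

For a finite set $\mathcal S$, amplitudes $b_{jk}$ and signs $\omega\in\{\pm1\}^{\mathcal S\times\mathcal S}$, let
$$\Delta_\omega=\sum_{j,k\in\mathcal S}\omega_{jk}b_{jk}(\psi_j\otimes\psi_k'+\psi_k'\otimes\psi_j).$$
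Its kernel vanishes on every $I_t^2$ and on the diagonal. With a small constant $c>0$, we use two families.

* **Family I.** Take $\mathcal S=\{K,\dots,2K-1\}$ with $K$ from (5), and $b_{jk}=cK^{-2\alpha-1/2}$. Let $\Omega$ consist of the sign matrices of operator norm at most $C_0\sqrt K$. For an absolute constant $C_0$, these make up at least three quarters of all sign matrices (Vershynin, 2018, Theorem 4.4.5).
* **Family II**, used when $N\ge1$ and $\beta\le\alpha-\frac12$. Take $\mathcal S=\{1,\dots,\lfloor N^{1/(4+4s_0)}\rfloor\}$ and $b_{jk}=cN^{-1/2}(jk)^{\beta-\alpha}$. Let $\Omega$ consist of all sign matrices.

In both families,
$$b_{jk}^2\lesssim c^2w_jw_k/N.\tag{10}$$
For Family I this follows from $K\ge K_1\wedge K_2$, and for Family II it is immediate.

The sum $\sum b_{jk}^2$ equals $c^2K^{1-4\alpha}$ in Family I and is $\gtrsim c^2R_\infty$ in Family II. If $N<1$, then $K=1$. If $N\ge1$, then $K^{1-4\alpha}\asymp K_1^{1-4\alpha}+K_2^{1-4\alpha}$. So in every case one of the families has
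$$\sum_{j,k}b_{jk}^2\gtrsim c^2R.\tag{11}$$

Let $-\beta\le s\le2\alpha$ and $\omega\in\Omega$. By (9), $\|\Lambda^s\Delta_\omega\Lambda^{2\alpha-s}\|$ is bounded by a constant times the sum of the operator norms of the matrices $(j^s\omega_{jk}b_{jk}k^{2\alpha-s})$ and $(j^{2\alpha-s}\omega_{jk}b_{jk}k^s)$. In Family I these norms are $\lesssim K^{2\alpha}\cdot cK^{-2\alpha-1/2}\cdot\sqrt K=c$. In Family II they are at most $cN^{-1/2}|\mathcal S|^{2+2s_0}\le c$. For small $c$, therefore,
$$\|\Lambda^s\Delta_\omega\Lambda^{2\alpha-s}\|\le\tfrac12,\qquad-\beta\le s\le2\alpha.\tag{12}$$

*Step 2: The processes.* For $\omega\in\Omega$, define
$$\Gamma_0=\Lambda^{-2\alpha}+\Delta_\omega,\qquad Q=(I+\Delta_\omega\Lambda^{2\alpha})^{-1},\qquad\rho=2r\Lambda^{-\beta}Q.$$
By (12), $Q$ and $Q^{-1}$ have norms at most $2$ and $3/2$ with respect to each $|\cdot|_s$, $-\beta\le s\le2\alpha$. The case $s=\alpha$ of (12) gives $\frac12\Lambda^{-2\alpha}\le\Gamma_0\le\frac32\Lambda^{-2\alpha}$. As $r\le1/16$,
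$$|\rho f|_s\le4r|f|_{s-\beta}\le\tfrac14|f|_s,\qquad0\le s\le2\alpha.\tag{13}$$
The operator $\Gamma_1:=\rho\Gamma_0=2r\Lambda^{-2\alpha-\beta}$ does not depend on $\omega$.

Since $0\le\Gamma_1\le\Gamma_0/4$, we can write $\Gamma_1=\Gamma_0^{1/2}F\Gamma_0^{1/2}$ with $0\le F\le\frac14$. The range of $\Gamma_0^{1/2}$ is dense, so $\rho\Gamma_0^{1/2}=\Gamma_0^{1/2}F$. Take Gaussian innovations with covariance $\Gamma_0^{1/2}(I-F^2)\Gamma_0^{1/2}$. The stationary autoregression with operator $\rho$ then has the self-adjoint autocovariances
$$\Gamma_h=\rho^h\Gamma_0=\Gamma_0^{1/2}F^h\Gamma_0^{1/2},\qquad h\ge0.\tag{14}$$
Its increments have variance $\lesssim\sum_kk^{-2\alpha}\min(1,k^2|u-v|^2)$, which is bounded by a multiple of a positive power of $|u-v|$. The curves are Gaussian, so they have continuous versions.

We check that this series belongs to $\mathcal P$ for large $L$.

For A2, take $A=B=((2r)^{-1}Q^{-1},0,\dots,0)$. Its first entry is a left inverse of $\Lambda^\beta\rho$ and has norm at most $3/(4r)$.

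For A3, every block $M$ of $\mathbf C/r$, $\mathbf D/r$ or $\mathbf G/r^2$ has the form $E_1\Gamma_0E_2^*$. Here each $E_l$ is either $I$ or $2Q\rho^i$ with $i\ge0$, and so has norm at most $4$ in both $|\cdot|_0$ and $|\cdot|_{2\alpha}$. Since $\|\Lambda^{2\alpha}\Gamma_0\|\le\frac32$, both $\Lambda^{2\alpha}M$ and $\Lambda^{2\alpha}M^*$ have norm at most $24$. Hence
$$\|M-\Pi_kM\Pi_k\|_2^2\le2\cdot24^2\sum_{j>k}j^{-4\alpha}\lesssim k^{1-4\alpha}.$$
Also, $\nu(u)$ is a constant plus $\sum_{j\ge2}j^{-2\alpha}\cos(2\pi(j-1)u)$, which has the required tail.

For A4, (14) bounds all lag-$l$ correlations by $4^{-|l|}$. Isserlis' formula then gives A4 with constant $\sum_l(4^{-2|l|}+4^{-|l-h|-|l+h|})<3$.

*Step 3: Information.* Let $\omega,\omega'\in\Omega$ differ only at $(j,k)$, and write $\rho',\Gamma_h'$ for the operators belonging to $\omega'$. Then
$$\Theta=\Gamma_0'-\Gamma_0=\pm2b_{jk}(\psi_j\otimes\psi_k'+\psi_k'\otimes\psi_j).$$
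Since $\rho\Gamma_0=\Gamma_1=\Gamma_0'\rho'^*$, the following sum telescopes:
$$\sum_{i=1}^{h-1}\rho^i\Theta(\rho'^*)^{h-i}=\rho^{h-1}\Gamma_1-\Gamma_1(\rho'^*)^{h-1}=\Gamma_h-\Gamma_h',\qquad h\ge2.\tag{15}$$

Let $n<\infty$ and condition on the design points. The responses are centered Gaussian, with covariance matrix $\Xi$ or $\Xi'$. The difference $\delta=\Xi-\Xi'$ has zero blocks at lag zero, by RS(ii), and at lag one, by construction.

Let $\kappa$ be the kernel of $\Lambda^{-2\alpha}$, and put
$$S_t=[\kappa(U_{it},U_{i't})]_{i,i'}+\sigma^2I,\qquad S=\operatorname{diag}(S_1,\dots,S_T).$$
By (14), the block Toeplitz operator $(\Gamma_{t-t'})$ dominates $1-2\sum_{h\ge1}4^{-h}=\frac13$ times its block diagonal. By continuity of the kernels, this extends to point evaluations. Thus $\Xi,\Xi'\ge S/6$. The sum of the two conditional Kullback–Leibler divergences is therefore
$$\tfrac12\operatorname{tr}(\delta\,\Xi^{-1}\delta\,\Xi'^{-1})\le18\,\|S^{-1/2}\delta S^{-1/2}\|_2^2.\tag{16}$$

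For a function $f$, let $q_t(f)=f(U_t)^\top S_t^{-1}f(U_t)$, where $f(U_t)=(f(U_{it}))_{i\le n}$. The reproducing kernel norm of $\kappa$ is $|\cdot|_\alpha$, so $q_t(f)\le|f|_\alpha^2$. Also $\mathbb Eq_t(f)\le\sigma^{-2}Ln\|f\|^2$. By (9) and (13), $|\rho^i\psi_j|_s\lesssim4^{-i}rj^{s-\beta}$ for $i\ge1$ and $s\in\{0,\alpha\}$. Consequently,
$$\mathbb Eq_t(\rho^i\psi_j)\lesssim16^{-i}r^2j^{-2\beta}\min(j^{2\alpha},n)\lesssim16^{-i}r^2/w_j.\tag{17}$$
The same bound holds with $\rho'$ in place of $\rho$, and for the functions $\psi_k'$.

By (15), block $(t+h,t)$ of $S^{-1/2}\delta S^{-1/2}$ is a sum of $2(h-1)$ matrices of rank at most one. A typical one has squared norm
$$4b_{jk}^2\,q_{t+h}(\rho^i\psi_j)\,q_t(\rho'^{\,h-i}\psi_k').$$
The designs at different times are independent. So (16), (17) and (10) bound the unconditional divergence by a constant times
$$T\sum_{h\ge2}h^2\,16^{-h}\,\frac{r^4b_{jk}^2}{w_jw_k}\lesssim c^2.$$
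For small $c$, Pinsker's inequality shows that the two data laws are at total variation distance at most $\frac12$.

For $n=\infty$, apply the same argument to any finite sets of distinct points in the $I_t$, omitting $\sigma^2I$. The matrices $S_t$ remain invertible, and the bound $q_t(f)\le|f|_\alpha^2$ gives (17). Let the sets increase to dense sets. Since the paths are continuous, the total variation bound passes to the exact fragments.

*Step 4: Assouad's argument* (cf. Tsybakov, 2009, Ch. 2). The functions $\psi_k'(u)\psi_j(v)$ are orthonormal on $V'\times V$. The corresponding coefficient of $\gamma_0$ is a fixed number plus $\omega_{jk}b_{jk}$. By Bessel's inequality, the loss dominates the sum of the squared coefficient errors.

Consider neighbors $\omega,\omega'\in\Omega$ in direction $(j,k)$. Since $(x-b)^2+(x+b)^2\ge2b^2$ and the total variation distance is at most $\frac12$, their two risks for this coefficient sum to at least $b_{jk}^2$.

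Let $\ell=|\mathcal S|^2$. Each direction splits the cube into $2^{\ell-1}$ disjoint pairs, and at most $2^{\ell-2}$ vertices lie outside $\Omega$. So at least $2^{\ell-2}$ pairs lie inside $\Omega$. Summing the risks over $\Omega$ and dividing by $2^\ell$ shows that the maximal risk is at least $\frac14\sum b_{jk}^2$. Now (11) completes the proof. □

**Proof of Theorem 5.2, part (a).** For $1\le h\le2p$, the error $\|\hat\Gamma_h-\Gamma_h\|_2$ is at most the norm of a block of $\hat{\mathbf C}-\mathbf C$ or $\hat{\mathbf G}-\mathbf G$. By Lemma B.1 and the proof of Theorem 5.1(a),
$$\mathcal E:=\|\hat\nu-\nu\|^2+\sum_{h=0}^{2p}\|\hat\Gamma_h-\Gamma_h\|_2^2\qquad\text{satisfies}\qquad\mathbb E\,\mathcal E\lesssim R.$$
We have $\Sigma,\hat\Sigma\ge\sigma^2I$, and the $c_i$ are uniformly bounded. Using $\hat\Sigma^{-1}-\Sigma^{-1}=\hat\Sigma^{-1}(\Sigma-\hat\Sigma)\Sigma^{-1}$, we obtain
$$\|\hat X-\tilde X\|^2\lesssim\Big(\sum_i\|\hat c_i-c_i\|^2+\|\hat\Sigma-\Sigma\|_2^2\Big)\sum_iY_i^2.$$
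Given the sample and the $U_i$, the last factor has bounded expectation. Raising the eigenvalues is the Hilbert–Schmidt projection onto $\{M\ge\sigma^2I\}$, so it does not increase the error of $\hat\Sigma$. The $U_i$ are independent with bounded densities. The bracket therefore has expectation $\lesssim\mathcal E$ given the sample. □

**Part (b).** Use the families from the proof of Theorem 5.1(b). The kernel of $\Delta_\omega$ vanishes on $O^2$, so the law of $(U_i,Y_i)_{i\le m}$ does not depend on $\omega$. For any $\check X$ with finite maximal risk,
$$\check\gamma(u,v)=\mathbb E\big[\check X(u)Y_1\mid U_1=v,\ \text{sample}\big],\qquad v\in O,$$
is therefore an estimator that does not involve $\omega$. The normal equations give $\mathbb E[\tilde X(u)Y_1\mid U_1=v]=\gamma_0(u,v)$. By Cauchy–Schwarz,
$$\mathbb E\int_0^1\!\!\int_O(\check\gamma-\gamma_0)^2\,dv\,du\le|O|\,\sup_v\nu(v)\;\mathbb E\|\check X-\tilde X\|^2.$$
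Since $V\subset O$, the claim follows from the lower bound proved for these families. □

**Part (c).** For Hilbert–Schmidt operators $S$, put
$$\mathcal R_\lambda(S)=\mathbb E\|X_0^\circ-SPX_0^\circ\|^2+\lambda\|S\|_2^2.$$
Completing the square shows that the minimizer is $S_\lambda=\Gamma_0P(P\Gamma_0P+\lambda)^{-1}$, and that
$$\mathcal R_\lambda(S)-\mathcal R_\lambda(S_\lambda)=\|(S-S_\lambda)(P\Gamma_0P+\lambda)^{1/2}\|_2^2.$$
Direct multiplication gives
$$(\hat S_\lambda-S_\lambda)(P\Gamma_0P+\lambda)=(I-\hat S_\lambda P)(\hat\Gamma_0-\Gamma_0)P.$$
With $M=\hat\Gamma_0^{1/2}P$ we have $\hat S_\lambda=\hat\Gamma_0^{1/2}M(M^*M+\lambda)^{-1}$, so $\|\hat S_\lambda\|\lesssim\lambda^{-1/2}$ by (6). Hence
$$\mathcal R_0(\hat S_\lambda)\le\mathcal R_\lambda(S_\lambda)+\mathcal O(\lambda^{-2})\,\|\hat\Gamma_0-\Gamma_0\|_2^2.$$

As $\lambda\downarrow0$, $\mathcal R_\lambda(S_\lambda)$ decreases to $\inf_S\mathcal R_0(S)$. This infimum equals $\int s_O^2$. Indeed, no linear reconstruction does better, and the regressions on the first $k$ principal component scores of $PX_0^\circ$ have finite rank and approach this value as $k\to\infty$. Put $g_O(\lambda)=\mathcal R_\lambda(S_\lambda)-\int s_O^2$, take expectations over the sample, and apply Theorem 5.1(a). □
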